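\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dk}{d_{\mathrm{Kol}}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ups}{\boldsymbol{\Upsilon}}
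\newcommand{\PPi}{\boldsymbol{\Pi}}
\newcommand{\LL}{\boldsymbol{\Lambda}}
\newcommand{\OO}{\boldsymbol{\Omega}}
\newcommand{\GG}{\boldsymbol{\Gamma}}
\newcommand{\dd}{\boldsymbol{\delta}}

\title{\Large\textbf{The First-stage F Test with Many Weak Instruments and Few Moments}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The first-stage $F$ statistic is known to be asymptotically normal when there are proportionally many weak instruments and the errors are i.i.d.\ with four moments. We give a finite-sample approximation to its distribution that allows any design, any instrument strength and heteroscedasticity. With $p\in(2,4]$ moments its error is of order $\nu^{-(1-2/p)}$, where $\nu$ is an effective number of instruments, and this order is sharp. Without a fourth moment, existing $F$ tests break down in unbalanced designs. We propose a permutation version that needs only i.i.d.\ errors with a finite variance. We also confirm, for linear error processes, a conjecture on the effective $F$ statistic.
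\end{abstract}

\noindent JEL Classification numbers: C12, C26

\section{Introduction}

Following Stock and Yogo (2005, hereafter SY2005), applied researchers judge the strength of their instruments by the first-stage $F$ statistic. In designs such as that of Angrist and Krueger (1991), the instruments are hundreds of indicators for groups of unequal size. Many economic variables are also heavy-tailed. The noncentral Chi-squared critical values of SY2005 were not designed for this combination.

Huang, Wang and Yao (2023, hereafter HWY2023) proved that $F$ is asymptotically normal when the number of instruments $K$ is proportional to the sample size $n$. They deduced that the classical test has the wrong size and proposed a corrected test. Their theorem needs i.i.d.\ errors with a finite fourth moment and a concentration parameter of order $o(K)$, and it gives no rate of convergence. Their corrected test is justified for balanced instruments or normal errors.

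In this paper, we replace that limit theorem by an inequality that restricts neither $K/n$ nor the strength of the instruments, and that allows heteroscedasticity and infinite kurtosis. We show that the sum of the cross products of the errors in $F$ can be replaced by a normal variable \emph{independent of all the other terms}. With $p\in(2,4]$ moments, this changes the distribution function by at most $C\nu_n^{-(1-2/p)}$, where $\nu_n$ is an effective number of instruments. The exponent is sharp for every $p$. Under the assumptions of HWY2023 the error is $O(n^{-1/2})$, unless almost all leverages approach zero or one. We deduce a necessary and sufficient condition on the signal for asymptotic normality, and a finite-sample bound on the size distortion of the corrected test. We also show that the fourth moment is necessary for the normal limit in unbalanced designs.

We then turn to testing. Computing the critical value from permutations of the endogenous variable gives a pretest that requires neither balance nor a fourth moment. We also treat the effective $F$ statistic of Montiel Olea and Pflueger (2013), for which HWY2023 conjectured asymptotic normality and size distortions.

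These results add to the literature on $F$ tests with many regressors. Box and Watson (1962) saw that the design governs the sensitivity of $F$ to nonnormality. Calhoun (2011) and Anatolyev (2012) obtained normal limits with proportionally many regressors, and Steinberger (2016) studied random designs. Mikusheva and Sun (2022) and Anatolyev and S{\o}lvsten (2023) allow heteroscedasticity through leave-out corrections, with leverages bounded away from one. All of these limit theorems are asymptotic statements without a rate. Xia et al.\ (2026) bound the distance from $F$ to Fisher's distribution in finite samples, when the tested coefficients vanish and either the errors or the random design are close to rotationally invariant. Our bound also covers nonzero coefficients, and fixed designs in which neither Fisher's distribution nor any normal distribution is a valid approximation.

The main step is a result on quadratic forms. Central limit theorems for these are classical (Rotar', 1979; de Jong, 1987; Kelejian and Prucha, 2001). G\"otze and Tikhomirov obtained optimal Berry--Esseen bounds under three moments when the diagonal vanishes (1999), and under six moments when it does not (2002); see also Privault and Serafin (2022). At the other extreme, Dong, Heiny and Yao (2026) show that the diagonal alone determines the limit for a wide class of matrices when the variance is infinite. We cover the range between two and four moments, where both parts matter. Our bound is uniform over \emph{all} additive terms, whatever their size or distribution.

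Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} gives the main theorem and its consequences for existing tests. Section~\ref{sec:perm} presents the permutation test, Section~\ref{sec:eff} treats the effective $F$ statistic, and Section~\ref{sec:con} concludes. Proofs are in Section~\ref{sec:proofs}.

\section{Model setup}\label{sec:model}

The structural equation and the first stage are
\begin{equation}
y_i=Y_i\beta+u_i,\qquad Y_i=\pi'\Z_i+v_i,\qquad i=1,\dots,n .
\end{equation}
The $n\times K$ instrument matrix $\Z$ is nonrandom and has rank $K=K_n$, with $1\le K<n$. Let $\PP=(P_{ij})$ be the projection on its columns, $\M=\I-\PP$ and $\Ups=\Z\pi$, so that $\Y=\Ups+\vv$. The first-stage statistic is
\begin{equation}
F=\frac{\Y'\PP\Y}{K\hat\sigma^2},\qquad \hat\sigma^2=\frac{\Y'\M\Y}{n-K},
\end{equation}
with the conventions $0/0=0$ and $c/0=\infty$ for $c>0$. We write $\sigma_i^2=\Var(v_i)$ and $e_i=v_i/\sigma_i$, and define
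\begin{equation}
\alpha_n=\frac Kn,\qquad k_n=\frac{K(n-K)}{n},\qquad a_i=P_{ii}-\alpha_n,\qquad
\nu_n=\frac{\sum_{i\ne j}P_{ij}^2\sigma_i^2\sigma_j^2}{\max_i\sigma_i^4}.
\end{equation}
The $a_i$ measure the imbalance of the design. When all $\sigma_i$ equal $\sigma$,
\[
\nu_n=\sum_iP_{ii}(1-P_{ii})=k_n-\sum_ia_i^2,
\]
and the concentration parameter is $\mu_n^2=\Ups'\Ups/\sigma^2$.

With many instruments, strength is measured by $\mu_n^2/\sqrt K$ (Chao and Swanson, 2005; Mikusheva and Sun, 2022). For a fixed constant $C_0>0$, the weak-instrument hypothesis and the corrected statistic of HWY2023 can be written as
\begin{equation}\label{null}
H_0:\ \mu_n^2\le\mu_0^2=C_0K\sqrt{2/k_n},\qquad F_c=\sqrt{k_n/2}\,(F-1)-C_0 .
\end{equation}
At level $\tau$, their test rejects when $F_c>\Phi^{-1}(1-\tau)$. The classical test rejects when $KF$ exceeds the $(1-\tau)$-quantile of $\chi^2_K(\mu_0^2)$.

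\section{The distribution of $F$ and size distortions}\label{sec:main}

We first recall Theorem 1 of HWY2023. Suppose that the errors are i.i.d.\ with $\E e_1^4<\infty$, that $\alpha_n\to\alpha\in(0,1)$, that $n^{-1}\sum_iP_{ii}^2\to\omega$, and that $\mu_n^2=o(K)$. Then
\begin{equation}\label{hwy}
\sqrt n\Big(F-1-\frac{\mu_n^2}{K}\Big)\stackrel d\to N(0,\sigma_F^2),\qquad
\sigma_F^2=\frac{(\omega-\alpha^2)(\E e_1^4-1)+2(\alpha-\omega)}{\alpha^2(1-\alpha)^2}.
\end{equation}
Our finite-sample results use the first of the following assumptions, and our limit results for $F$ use the second.

\begin{assumption}\label{as1}
The errors $v_i$ are independent, with mean zero and $0<\sigma_i^2<\infty$.
\end{assumption}

\begin{assumption}\label{as2}
The errors $v_i$ are i.i.d.\ from a fixed law with mean zero and variance $0<\sigma^2<\infty$. Moreover, $K\to\infty$ and $n-K\to\infty$.
\end{assumption}

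Assumption~\ref{as2} implies $k_n\to\infty$, and it allows $K/n$ to tend to zero or one. A finite variance is needed even to define $\mu_n^2$.

To describe the approximation, write $\Y'\PP\Y=Q+W$, where
\[
Q=\sum_i\big(\Upsilon_i^2+2\Upsilon_iv_i+P_{ii}v_i^2\big),\qquad W=\sum_{i\ne j}P_{ij}v_iv_j,\qquad \varsigma_n^2=\Var(W)=2\nu_n\max_i\sigma_i^4 .
\]
For $x\ge0$ put $\theta_x=Kx/(Kx+n-K)$. Then $F\le x$ if and only if $W\le\theta_x\Y'\Y-Q$. Replacing $W$ by an independent $N(0,\varsigma_n^2)$ variable gives
\begin{equation}
G_n(x)=\E\,\Phi\Big(\frac{\theta_x\Y'\Y-Q}{\varsigma_n}\Big).
\end{equation}
The argument of $\Phi$ is a sum of $n$ independent variables. Under homoscedasticity, $G_n$ depends on $\PP$ only through the leverages.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as1} hold, let $\nu_n>0$, and put $\Delta_n=\sup_{x\ge0}|\Prob(F\le x)-G_n(x)|$.
\begin{itemize}
\item[(i)] Suppose that $\max_i\E|e_i|^p\le\kappa$ for some $p\in(2,4]$. Then, for all $n$, $K$, $\Z$, $\pi$ and $\sigma_1,\dots,\sigma_n$,
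\begin{equation}\label{bound}
\Delta_n\le C\,\nu_n^{-(1-2/p)},
\end{equation}
where $C$ depends only on $p$ and $\kappa$.
\item[(ii)] If the $e_i^2$ are uniformly integrable over $i$ and $n$, then $\Delta_n\to0$ whenever $\nu_n\to\infty$.
\item[(iii)] The order in \eqref{bound} is attained. For each $p\in(2,4]$ there is $c>0$ such that, for all large $K$, some model with $n=4K$, $\pi=0$, $\sigma_i=1$, $\max_i\E|e_i|^p\le2$ and $\nu_n=K/2$ has $\Delta_n\ge c\,\nu_n^{-(1-2/p)}$.
\end{itemize}
\end{theorem}

Part (ii) covers every fixed error law with a finite variance. In the setting of \eqref{hwy} we have $\nu_n/n\to\alpha-\omega$, so part (i) gives $\Delta_n=O(n^{-1/2})$ whenever $\omega<\alpha$, with no additional moments. Our first corollary extends \eqref{hwy} to every ratio $K/n$ and every strength.

\begin{corollary}\label{cor:normal}
Let Assumption~\ref{as2} hold with $\E e_1^4<\infty$. Put $c_n=(K+\mu_n^2)/(n-K)$, $w_i=P_{ii}-c_n(1-P_{ii})$ and
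\[
s_n^2=2K+2(n-K)c_n^2+4\mu_n^2+4\,\E e_1^3\sum_i\frac{w_i\Upsilon_i}{\sigma}+(\E e_1^4-3)\sum_iw_i^2 .
\]
Suppose that $1+c_n=o(s_n)$, which is automatic unless $e_1$ takes only two values. If $\max_i|\Upsilon_i|=o(s_n)$, then
\[
\frac{K}{s_n}\Big(F-1-\frac{\mu_n^2}{K}\Big)\stackrel d\to N(0,1).
\]
For nonnormal errors, $\max_i|\Upsilon_i|=o(s_n)$ is also necessary for this limit.
\end{corollary}

In the setting of \eqref{hwy}, $s_n^2/n\to\alpha^2\sigma_F^2$ and $\max_i\Upsilon_i^2=o(n)$. Corollary~\ref{cor:normal} therefore contains \eqref{hwy} whenever that limit is nondegenerate. The next corollary quantifies how much balance the corrected test needs for a given number of moments.

\begin{corollary}\label{cor:size}
Let Assumption~\ref{as1} hold with equal variances, $\mu_n^2=\mu_0^2$ and $\max_i\E|e_i|^p\le\kappa$ for some $p\in(2,4]$. Then
\[
\Big|\Prob\big(F_c>\Phi^{-1}(1-\tau)\big)-\tau\Big|\le C\Big\{k_n^{-(1-2/p)}+k_n^{-p/4}\sum_i|a_i|^{p/2}\Big\},
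\]
where $C$ depends only on $p$, $\kappa$, $\tau$ and $C_0$.
\end{corollary}

For example, if $\alpha_n\to\alpha\in(0,1)$ and $\max_i|a_i|=O(n^{-1/2})$, the size error is $O(n^{-(1-2/p)})$, even with infinite kurtosis. Unbalanced designs behave very differently.

\begin{corollary}\label{cor:fail}
Let Assumption~\ref{as2} and $H_0$ hold. If $\E e_1^4=\infty$ and $\liminf k_n^{-1}\sum_ia_i^2>0$, then $|F_c|\to\infty$ in probability. For every $\tau\in(0,1)$, both the classical and the corrected test then reject with probability $\Prob(F>1)+o(1)$.
\end{corollary}

In this case the nominal level has asymptotically no effect on either test. In particular, the fourth moment cannot be removed from \eqref{hwy} when $\omega>\alpha^2$.

\begin{remark}\label{rem:poisson}
The function $G_n$ in \eqref{bound} cannot be replaced by a normal distribution function, even for $p=4$. The proof of Theorem~\ref{thm:main} gives models with bounded fourth moments in which the limit of $\sqrt n(F-1)$ has a Poisson component.
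\end{remark}

\section{The permutation $F$ test for many weak instruments}\label{sec:perm}

By Corollary~\ref{cor:fail}, a critical value for unbalanced designs must adapt to the tails of the errors. First-stage residuals are poor proxies for the errors when $K$ is large. Under $H_0$, however, $\mu_n^2=o(n)$, so $\Y$ itself is a good proxy.

Let $\A=\PP-\alpha_n\I$ and $\tilde\Y=\Y-\bar Y\one$, where $\bar Y$ is the sample mean. Fix an integer $R$ such that $\tau(R+1)$ is an integer, and proceed in two steps.
\begin{enumerate}
\item Draw independent uniform permutation matrices $\PPi_1,\dots,\PPi_R$ and compute
\[
T_0=\Y'\A\Y-C_0\sqrt{2k_n}\,\hat\sigma^2,\qquad T_b=\tilde\Y'\PPi_b'\A\PPi_b\tilde\Y,\quad b=1,\dots,R.
\]
\item Reject $H_0$ if $1+\#\{b\ge1:T_b\ge T_0\}\le\tau(R+1)$.
\end{enumerate}
Since $\Y'\A\Y=k_n\hat\sigma^2(F-1)$, we have $T_0=\sqrt{2k_n}\,\hat\sigma^2F_c$ whenever $\hat\sigma^2>0$. The procedure thus keeps the statistic $F_c$ and changes its critical value. Random permutation tests go back to Dwass (1957). The usual exactness argument does not apply here, because the $Y_i$ are not exchangeable under $H_0$.

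\begin{theorem}\label{thm:perm}
Let Assumption~\ref{as2} hold, and suppose that $|v_1|$ is not constant.
\begin{itemize}
\item[(i)] Suppose that $H_0$ holds and
\begin{equation}\label{deloc}
\sum_ia_i^2\,\sum_i\Upsilon_i^4=o(nk_n).
\end{equation}
Then the rejection probability is at most $\tau+o(1)$. It tends to $\tau$ if $\mu_n^2=\mu_0^2$.
\item[(ii)] If $\E e_1^4<\infty$, $\sum_i\Upsilon_i^4=O(n)$ and $\mu_n^2/\mu_0^2\to\infty$, the rejection probability tends to one.
\end{itemize}
\end{theorem}

\begin{remark}
Condition \eqref{deloc} only excludes a signal carried by a few very large $\Upsilon_i$. Recall that $\sum_ia_i^2\le k_n$, $\mu_0^2=o(n)$ and $\mu_0^4=2C_0^2K/(1-\alpha_n)$. Under $H_0$, the condition therefore holds for every design if the $\Upsilon_i$ are bounded. It holds for every signal if $K=o(n)$, or if $\sum_ia_i^2=o(k_n)$ and $\limsup\alpha_n<1$. Leverages may equal one, in which case leave-out residuals are undefined. Unlike leave-out tests, this test needs identically distributed errors. We take the threshold $C_0$ as given.
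\end{remark}

\section{An application: The effective $F$ statistic}\label{sec:eff}

The effective $F$ statistic can be written as
\[
F_{\rm eff}=\frac{\Y'\PP\Y}{\Y'\B\Y},\qquad \B=d_n\,\M(\PP\circ\mathcal K)\M .
\]
Here $\circ$ is the entrywise product and $d_n>0$ is a bounded degrees-of-freedom factor. The matrix $\mathcal K$ is positive semidefinite with unit diagonal. It is the identity for heteroscedasticity, the same-cluster indicator for clustering, or a matrix of Bartlett weights for autocorrelation.

For a threshold $x_0>0$, the simplified test of Montiel Olea and Pflueger (2013) compares $F_{\rm eff}$ with the $(1-\tau)$-quantile of $\chi^2_{K_e}(x_0K_e)/K_e$, where
\[
K_e=\frac{(1+2x_0)(\tr\,\hat{\mathbf V})^2}{\tr(\hat{\mathbf V}^2)+2x_0\|\hat{\mathbf V}\|\,\tr\,\hat{\mathbf V}}
\]
and $\hat{\mathbf V}$ is the robust covariance estimate for the coefficients of the orthonormalized instruments. With i.i.d.\ errors, its null hypothesis is $\mu_n^2\le x_0K$.

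\begin{proposition}\label{prop:eff}
Let $\vv=\LL\ee$, where $\LL$ is a nonrandom $n\times n$ matrix with singular values bounded away from zero and infinity. Let the entries of $\ee$ be i.i.d.\ from a fixed law with mean zero, unit variance, a finite fourth moment and more than two support points. Put $\OO=\LL\LL'$.
\begin{itemize}
\item[(i)] Suppose that $K\to\infty$, $\liminf\tr(\B)/K>0$, $\Ups'\Ups=O(K)$ and $\max_j(\LL'\Ups)_j^2=o(K)$. Let $x_n=\{\Ups'\Ups+\tr(\PP\OO)\}/\tr(\B\OO)$ and $\tilde s_n^2=\Var\{\Y'(\PP-x_n\B)\Y\}$. Then $\tilde s_n^2$ is of exact order $K$, and
\[
\tr(\B\OO)\,(F_{\rm eff}-x_n)/\tilde s_n\stackrel d\to N(0,1).
\]
\item[(ii)] Let $\LL=\mathcal K=\I$, $\alpha_n\to\alpha\in(0,1)$, $n^{-1}\sum_iP_{ii}^2\to\omega<\alpha$ and $\mu_n^2=x_0K$. The test rejects with probability tending to one if $d_n=1$, and also if $d_n=n/(n-K)$ and $\omega>\alpha^2$.
\end{itemize}
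\end{proposition}

This confirms both parts of the conjecture of HWY2023 for linear error processes. In an unbalanced design, the asymptotic size is one even with i.i.d.\ normal errors.

\section{Conclusion}\label{sec:con}

With many instruments, the distribution of the first-stage $F$ statistic is governed by a sum of independent terms and an independent normal variable. We found the exact order of the error in this description for every moment condition between two and four. It shows when normal critical values can be trusted. Where they cannot, permutations of the endogenous variable restore the size for i.i.d.\ errors with a finite variance.

Some cases remain outside our results. The bound is uninformative when $\nu_n$ stays bounded, as in the fixed-$K$ theory of SY2005. We have not treated included controls or several endogenous variables. Since the residuals from many controls are not exchangeable, extending the permutation test to that case would need a further idea.

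\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Anatolyev, S. (2012). Inference in regression models with many regressors. \emph{Journal of Econometrics} 170, 368--382.

Anatolyev, S. and M. S{\o}lvsten (2023). Testing many restrictions under heteroskedasticity. \emph{Journal of Econometrics} 236, 105473.

Angrist, J. D. and A. B. Krueger (1991). Does compulsory school attendance affect schooling and earnings? \emph{Quarterly Journal of Economics} 106, 979--1014.

von Bahr, B. and C.-G. Esseen (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Annals of Mathematical Statistics} 36, 299--303.

Boucheron, S., G. Lugosi and P. Massart (2013). \emph{Concentration Inequalities}. Oxford University Press.

Box, G. E. P. and G. S. Watson (1962). Robustness to non-normality of regression tests. \emph{Biometrika} 49, 93--106.

Calhoun, G. (2011). Hypothesis testing in linear regression when $k/n$ is large. \emph{Journal of Econometrics} 165, 163--174.

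Chao, J. C. and N. R. Swanson (2005). Consistent estimation with a large number of weak instruments. \emph{Econometrica} 73, 1673--1692.

Dong, Z., J. Heiny and J. Yao (2026). Quadratic form of heavy-tailed self-normalized random vector with applications in $\alpha$-heavy Mar\v{c}enko--Pastur law. arXiv:2603.07132.

Dwass, M. (1957). Modified randomization tests for nonparametric hypotheses. \emph{Annals of Mathematical Statistics} 28, 181--187.

Esseen, C.-G. (1968). On the concentration function of a sum of independent random variables. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete} 9, 290--308.

G\"otze, F. (1979). Asymptotic expansions for bivariate von Mises functionals. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete} 50, 333--355.

G\"otze, F. and A. N. Tikhomirov (1999). Asymptotic distribution of quadratic forms. \emph{Annals of Probability} 27, 1072--1098.

G\"otze, F. and A. N. Tikhomirov (2002). Asymptotic distribution of quadratic forms and applications. \emph{Journal of Theoretical Probability} 15, 423--475.

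Huang, Z., C. Wang and J. Yao (2023). The first-stage F test with many weak instruments. arXiv:2302.14423.

de Jong, P. (1987). A central limit theorem for generalized quadratic forms. \emph{Probability Theory and Related Fields} 75, 261--277.

Kelejian, H. H. and I. R. Prucha (2001). On the asymptotic distribution of the Moran $I$ test statistic with applications. \emph{Journal of Econometrics} 104, 219--257.

Knowles, A. and J. Yin (2017). Anisotropic local laws for random matrices. \emph{Probability Theory and Related Fields} 169, 257--352.

Mantel, N. (1967). The detection of disease clustering and a generalized regression approach. \emph{Cancer Research} 27, 209--220.

Mikusheva, A. and L. Sun (2022). Inference with many weak instruments. \emph{Review of Economic Studies} 89, 2663--2686.

Montiel Olea, J. L. and C. Pflueger (2013). A robust test for weak instruments. \emph{Journal of Business \& Economic Statistics} 31, 358--369.

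Petrov, V. V. (1995). \emph{Limit Theorems of Probability Theory}. Oxford University Press.

Privault, N. and G. Serafin (2022). Berry--Esseen bounds for functionals of independent random variables. \emph{Electronic Journal of Probability} 27. arXiv:2010.04387.

Rotar', V. I. (1979). Limit theorems for polylinear forms. \emph{Journal of Multivariate Analysis} 9, 511--530.

Steinberger, L. (2016). The relative effects of dimensionality and multiplicity of hypotheses on the F-test in linear regression. \emph{Electronic Journal of Statistics} 10, 2584--2640.

Stock, J. H. and M. Yogo (2005). Testing for weak instruments in linear IV regression. In \emph{Identification and Inference for Econometric Models}, 80--108. Cambridge University Press.

Xia, L., O. Y. Feng, Y. Feng, M. Xu and R. J. Samworth (2026). Is the regression $F$-test doubly robust? arXiv:2609.39905.

\endgroup

\section{Proofs of main results}\label{sec:proofs}

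We begin with Theorem~\ref{thm:main}. Its key step, Lemma~\ref{lem:main}, is used again for the later results. Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm and $\|\cdot\|_q$ is the $L^q$ norm. We write $\EE^\circ$ for a matrix $\EE$ with its diagonal set to zero, and $\dk$ for the Kolmogorov distance. A variable is \emph{standardized} if it has mean zero and variance one. The positive constants $c$ and $C$ may change from line to line. When the variances are equal, we rescale so that $\sigma=1$.

\subsection{Proof of Theorem \ref{thm:main}}

In this subsection constants depend only on $p\in(2,4]$ and $\kappa$. We use two inequalities from Boucheron et al.\ (2013, Theorems 6.2 and 5.1).
\begin{itemize}
\item \emph{Bounded differences.} If a function $f$ of independent variables changes by at most $c_j$ with the $j$th variable, then $\Prob(f\le\E f-u)\le\exp(-2u^2/\sum_jc_j^2)$.
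\item \emph{Logarithmic Sobolev inequality.} If $f$ is a function of independent uniform signs and $f^{(j)}$ is its value after the $j$th sign is flipped, then $\mathrm{Ent}(f^2)\le\sum_j\E(f-f^{(j)})_+^2$. Here $\mathrm{Ent}(g)=\E g\log g-\E g\log\E g$.
\end{itemize}
The first lemma combines the symmetrization device of G\"otze (1979) with Herbst's argument.

\begin{lemma}\label{lem:decay}
Let $I$ and $J$ be disjoint finite sets. Let $X_j$, $j\in I\cup J$, be independent and standardized with $\E|X_j|^p\le\kappa$. Let $\Theta_I,\Theta_J$ be complex variables of modulus at most one, with $(\Theta_I,\X_I)$ independent of $(\Theta_J,\X_J)$. If a real $I\times J$ matrix $\B$ satisfies $\|\B\|\le\lambda$ and $1/25\le\|\B\|_F^2\le1$, then
\[
\big|\E[\Theta_I\Theta_J\exp(\ii t\X_I'\B\X_J)]\big|\le Ce^{-ct^2}\qquad\text{for }|t|\le c/\lambda .
\]
\end{lemma}

\begin{proof}
Let $\tilde X_j$ be the difference of two independent copies of $X_j$. Apply the Cauchy--Schwarz inequality in the $I$ variables and then in the $J$ variables. This bounds the fourth power of the left side by $\E\exp(\ii t\tilde\X_I'\B\tilde\X_J)$.

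Choose $L=L(p,\kappa)$ such that $d_j=|\tilde X_j|1\{|\tilde X_j|\le L\}$ satisfies $\E d_j^2\ge1$. Put $\GG=(d_jB_{jl}d_l)$, so that $\|\GG\|\le L^2\lambda$ and $\E\|\GG\|_F^2\ge1/25$. Changing one $d_j$ changes $\|\GG\|_F^2$ by at most $L^4$ times the squared norm of the corresponding row or column of $\B$. The squares of these bounds sum to at most $2L^8\lambda^2$. Hence
\begin{equation}\label{frob}
\Prob(\|\GG\|_F^2<1/50)\le e^{-c/\lambda^2}.
\end{equation}

Write $\tilde X_j=\epsilon_j|\tilde X_j|$ with independent uniform signs. Condition on all $|\tilde X_j|$, and on those $\epsilon_j$ with $j\in I$ and $|\tilde X_j|>L$. Let $h=t^2\|\GG\|_F^2$ and $\delta=|t|\,\|\GG\|$. We may assume $\delta\le1/4$. Averaging over the signs in $J$ gives a product of cosines. Since $|\cos\zeta|\le\exp(-\frac12\sin^2\zeta)$, its modulus is at most $e^{-T/2}$, where
\[
T=\sum_{l\in J}\sin^2\zeta_l,\qquad \zeta_l=t\,d_l(\B'\tilde\X_I)_l=z_l+t\sum_{j\in I}\epsilon_j\Gamma_{jl},
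\]
and the $z_l$ are fixed by the conditioning. Expectations in the rest of the proof are over the remaining signs.

We have $|\cos u|\le e^{-u^2/2}$ for $|u|\le\pi/2$, and $1-e^{-u}\ge u/2$ for $0\le u\le1$. Therefore
\[
\E T\ge\frac12\sum_l\Big(1-\prod_j|\cos(2t\Gamma_{jl})|\Big)\ge\frac h2 .
\]
By Taylor's formula, $|T^{(j)}-T|\le2|t|\,|\sum_l\Gamma_{jl}\sin2\zeta_l|+4t^2\sum_l\Gamma_{jl}^2$. It follows that
\[
\sum_j(T^{(j)}-T)^2\le8\delta^2\sum_l\sin^22\zeta_l+32\delta^2h\le32\delta^2(T+h).
\]
For $s>0$, the logarithmic Sobolev inequality with $f=e^{-sT/2}$ now gives
\[
\mathrm{Ent}(e^{-sT})\le8\delta^2s^2\,\E[(T+h)e^{-sT}].
\]
In terms of $\ell(s)=\log\E e^{-sT}$, this reads $(\ell(s)/s)'\le8\delta^2(h-\ell'(s))$. Integration over $(0,1/2]$ yields
\[
(2+8\delta^2)\,\ell(1/2)\le-\E T+4\delta^2h\le-h/4 .
\]
Thus $\E e^{-T/2}\le e^{-h/10}$. Together with \eqref{frob} and $|t|\le c/\lambda$, this proves the lemma.
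\end{proof}

\begin{lemma}\label{lem:main}
Let $(e_j,S_j)$, $1\le j\le n$, be independent pairs of real variables, with $e_j$ standardized and $S_j$ arbitrary. Let $\HH=(h_{jl})$ be symmetric with zero diagonal and $\sum_{j<l}h_{jl}^2=1$. Put $\lambda=\|\HH\|$, $S=\sum_jS_j$ and $H(\ee)=\sum_{j<l}h_{jl}e_je_l$. Let $N$ be an independent standard normal variable.
\begin{itemize}
\item[(i)] If $\max_j\E|e_j|^p\le\kappa$, then $\dk(S+H(\ee),S+N)\le C\lambda^{2-4/p}$.
\item[(ii)] If the $e_j^2$ belong to a fixed uniformly integrable family, then $\dk(S+H(\ee),S+N)\to0$ as $\lambda\to0$, uniformly in the $S_j$.
\end{itemize}
\end{lemma}

\begin{proof}
We use Lindeberg replacement, as Rotar' (1979) did for multilinear forms, with the random interpolation of Knowles and Yin (2017). The replacement is made in $H$ only, while $S$ keeps its law.

Put $\gamma=2-4/p$, so that $0<\gamma\le1$ and $2+\gamma\le p$. We may assume that $\kappa\ge3$ and that $\lambda$ is below a small constant. The numbers $r_j^2=\sum_lh_{jl}^2$ satisfy $r_j\le\lambda$ and $\sum_jr_j^2=2$. Fix $t$ with $|t|\le c/\lambda$, and let $D_t=Ce^{-ct^2}$ be the bound of Lemma~\ref{lem:decay}.

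\emph{Step 1: a partition.} Give each index one of five colours, independently and uniformly. For two distinct colour classes $I$ and $J$, the sum $\sum_{j\in I,l\in J}h_{jl}^2$ has mean $2/25$. It changes by at most $r_j^2$ with the colour of $j$, and $\sum_jr_j^4\le2\lambda^2$. By the bounded differences inequality, some colouring makes all ten sums at least $1/20$. Fix this colouring. After any one index is deleted, the sums are still at least $1/25$.

\emph{Step 2: smoothing bounds.} Consider any independent pairs $(V_j,X_j)$, where $V_j$ is complex with $|V_j|\le1$, and $X_j$ is standardized with $\E|X_j|^p\le\kappa$. Put
\[
\Theta=e^{\ii tH(\X)}\prod_lV_l,\qquad \xi_j=\sum_lh_{jl}X_l .
\]
Define $\Theta_j$ like $\Theta$ with the index $j$ deleted, so that $\Theta=\Theta_jV_je^{\ii tX_j\xi_j}$.

Let $\Xi$ be an integrable function of the $X_l$ of at most three colours, and let $\mathbf w$ be a real vector. Conditioning on the pairs of three such colours and applying Lemma~\ref{lem:decay} to the other two gives
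\begin{equation}\label{three}
\big|\E[\Theta\,\Xi\,e^{\ii\mathbf w'\X}]\big|\le D_t\,\E|\Xi| .
\end{equation}
The same bound holds with $\Theta_j$ in place of $\Theta$ when neither $\Xi$ nor $\mathbf w'\X$ involves $X_j$. Splitting a linear form by colour, we obtain
\begin{equation}\label{linear}
|\E[\Theta\,\mathbf b'\X]|\le5D_t\|\mathbf b\|\qquad\text{for every complex vector }\mathbf b .
\end{equation}

Now let $f_j(u)=\E[\Theta_je^{\ii u\xi_j}]$, and split $\xi_j=\sum_{a=1}^5\xi_{ja}$ by colour. The Marcinkiewicz--Zygmund inequality gives $\|\xi_{ja}\|_p\le Cr_j$. We claim that, for all real $u$,
\begin{equation}\label{fj}
|f_j'(u)|\le CD_tr_j,\qquad |f_j''(u)|\le CD_tr_j^2,\qquad |f_j''(u)-f_j''(0)|\le CD_t|u|^\gamma r_j^{2+\gamma}.
\end{equation}
The first two bounds follow from \eqref{three} on expanding $\xi_j$ and $\xi_j^2$. For the third, write
\[
e^{\ii u\xi_j}-1=\sum_{a}(e^{\ii u\xi_{ja}}-1)\exp\Big(\ii u\sum_{a'<a}\xi_{ja'}\Big).
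\]
Apply \eqref{three} with $\Xi=\xi_{jb}\xi_{jb'}(e^{\ii u\xi_{ja}}-1)$. Then use $|e^{\ii y}-1|\le2|y|^\gamma$ and H\"older's inequality.

\emph{Step 3: replacing one group.} Put
\[
U_j=e^{\ii tS_j},\qquad \phi_j=\E U_j,\qquad \rho_j=1-|\phi_j|^2=\E|U_j-\phi_j|^2 .
\]
Let $g_1,\dots,g_n$ be standard normal, independent of each other and of everything else. Let $\mathcal G$ be a set of indices with $\sum_{j\in\mathcal G}\rho_j\le2$. Independently for each $j\in\mathcal G$, let $(V_j,X_j)$ equal $(U_j,e_j)$ with probability $s$ and $(\phi_j,g_j)$ with probability $1-s$. Outside $\mathcal G$, take any pairs allowed in Step 2 that do not depend on $s$. Write $\Psi(s)=\E\Theta$. We show that
\begin{equation}\label{group}
|\Psi(1)-\Psi(0)|\le CD_t\lambda^\gamma(|t|+|t|^3).
\end{equation}

All sums in this step are over $j\in\mathcal G$. Since $\E\Theta$ is affine in the law of each pair,
\[
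\Psi'(s)=\sum_j\big\{\E[U_jf_j(te_j)]-\phi_j\E f_j(tg_j)\big\}.
\]
Put $q_{1j}=\E[(U_j-\phi_j)e_j]$ and $q_{2j}=\E[(U_j-\phi_j)e_j^2]$. Taylor's formula, \eqref{fj} and $\sum_jr_j^{2+\gamma}\le2\lambda^\gamma$ give
\begin{equation}\label{taylor}
\Psi'(s)=t\sum_jq_{1j}f_j'(0)+\frac{t^2}2\sum_jq_{2j}f_j''(0)+O\big(D_t|t|^{2+\gamma}\lambda^\gamma\big).
\end{equation}

Consider the second sum. As $p/(p-2)\ge2$ and $|U_j-\phi_j|\le2$,
\[
|q_{2j}|\le\|e_j\|_p^2\,\|U_j-\phi_j\|_{p/(p-2)}\le C\rho_j^{1-2/p}.
\]
By H\"older's inequality, that sum is therefore bounded by
\[
CD_t\sum_jr_j^2\rho_j^{1-2/p}\le CD_t\Big(\sum_jr_j^p\Big)^{2/p}\Big(\sum_j\rho_j\Big)^{1-2/p}\le CD_t\lambda^\gamma .
\]

The first sum needs cancellation between its terms. By \eqref{fj} and $\E V_j=\phi_j$,
\[
\ii\,\E[\Theta\xi_j]=\E[V_jf_j'(tX_j)]=\phi_jf_j'(0)+O(D_t|t|r_j^2).
\]
Multiplying by $\bar\phi_j$ and using $|\phi_j|^2=1-\rho_j$, we get
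\[
f_j'(0)=\ii\bar\phi_j\,\E[\Theta\xi_j]+O\big(D_t\rho_jr_j+D_t|t|r_j^2\big).
\]
Let $\mathbf b$ have entries $q_{1j}\bar\phi_j$ on $\mathcal G$ and zero elsewhere. Since $|q_{1j}|^2\le\rho_j$, we have $\|\mathbf b\|^2\le2$, $\sum_j|q_{1j}|\rho_jr_j\le2\lambda$ and $\sum_j|q_{1j}|r_j^2\le2\lambda$. Hence, by \eqref{linear},
\[
\sum_jq_{1j}f_j'(0)=\ii\,\E[\Theta\,(\HH\mathbf b)'\X]+O\big(D_t\lambda(1+|t|)\big)=O\big(D_t\lambda(1+|t|)\big).
\]
These bounds are uniform in $s$, so integrating \eqref{taylor} proves \eqref{group}.

\emph{Step 4: replacing all groups.} Since $\rho_j\le1$, we can cut $\{1,\dots,n\}$ into groups $\mathcal G_1,\mathcal G_2,\dots$ on each of which $\sum\rho_j\le2$, and on all but the last of which $\sum\rho_j\ge1$. Replace $(U_j,e_j)$ by $(\phi_j,g_j)$ one group at a time. When $\mathcal G_m$ is reached, the constants $\phi_j$ of the earlier groups factor out of the expectation. Their product has modulus at most $e^{-(m-1)/2}$, because $|\phi_j|\le e^{-\rho_j/2}$. We apply \eqref{group} to what remains, with $V_j=1$ on the earlier groups. Summing the geometric series gives
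\begin{equation}\label{cf}
\big|\E e^{\ii t(S+H(\ee))}-\E e^{\ii tS}\,\E e^{\ii tH(\mathbf g)}\big|\le CD_t\lambda^\gamma(|t|+|t|^3).
\end{equation}

Let $\lambda_j$ be the eigenvalues of $\HH$. Then $H(\mathbf g)$ is distributed as $\frac12\sum_j\lambda_j(g_j^2-1)$. This sum has unit variance, and the sum $L_3$ of the third absolute moments of its terms is at most $C\lambda$. For such a sum,
\[
|\E e^{\ii tH(\mathbf g)}-e^{-t^2/2}|\le16L_3|t|^3e^{-t^2/3}\qquad\text{for }|t|\le1/(4L_3)
\]
(Petrov, 1995, Chapter 5). So \eqref{cf} also holds, with other constants, when $N$ replaces $H(\mathbf g)$. The density of $S+N$ is at most one. Esseen's smoothing inequality now gives
\[
\dk(S+H(\ee),S+N)\le C\int_{|t|\le c/\lambda}\lambda^\gamma(1+t^2)e^{-ct^2}\,dt+C\lambda\le C\lambda^\gamma ,
\]
which is (i).

\emph{Step 5: two moments.} Let $u(L)$ be the supremum of $\E[e_j^21\{|e_j|>L\}]$ over the family, and take $L$ with $u(L)\le1/4$. Let $\check e_j$ be the standardization of $e_j1\{|e_j|\le L\}$. Then $|\check e_j|\le4L$ and $\|e_j-\check e_j\|_2^2\le4u(L)$. The variables $e_je_l-\check e_j\check e_l$, $j<l$, are orthogonal, so $\|H(\ee)-H(\check\ee)\|_2^2\le16u(L)$. Apply (i) with $p=4$ to the pairs $(\check e_j,S_j)$. For every $\eta>0$, this yields
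\[
\dk(S+H(\ee),S+N)\le C_L\lambda+16u(L)/\eta^2+\eta .
\]
Letting $\lambda\to0$, then $L\to\infty$, then $\eta\to0$ proves (ii).
\end{proof}

To prove parts (i) and (ii) of Theorem~\ref{thm:main}, fix $x\ge0$ and apply Lemma~\ref{lem:main} with
\[
h_{jl}=\frac{2P_{jl}\sigma_j\sigma_l}{\varsigma_n}\quad(j\ne l),\qquad
S_j=\frac{\Upsilon_j^2+2\Upsilon_jv_j+P_{jj}v_j^2-\theta_xY_j^2}{\varsigma_n}.
\]
Then $\Prob(F\le x)=\Prob(S+H(\ee)\le0)$ and $G_n(x)=\Prob(S+N\le0)$. Both $\PP$ and its diagonal lie between $\mathbf 0$ and $\I$, so $\|\PP^\circ\|\le1$ and $\lambda\le\sqrt{2/\nu_n}$. The bounds of the lemma do not depend on $x$, and both parts follow.

For part (iii), let $n=4K$ and $\pi=0$. Let the $l$th instrument be the indicator of the pair $\{2l-1,2l\}$, so that the last $2K$ rows of $\Z$ vanish. With unit variances,
\[
\nu_n=K/2,\qquad\varsigma_n^2=K,\qquad W=\sum_{l\le K}v_{2l-1}v_{2l},\qquad Q=\frac12\sum_{i\le2K}v_i^2 .
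\]
For $p=4$, let all errors be uniform signs. Then $F$ is a function of $W$, and it has an atom of mass at least $cK^{-1/2}$ at a positive point. Since $G_n$ is continuous, the claim follows.

For $p<4$, put $L=K^{1/p}$ and $b^2=(K-L^2)/(K-1)$, so that $1-b^2\sim K^{2/p-1}$. Let the errors be symmetric, with $|v_i|=1$ for $i>2K$. For $i\le2K$, let $|v_i|=L$ with probability $1/K$ and $|v_i|=b$ otherwise. Then $\E v_i^2=1$ and $\E|v_i|^p\le2$. Let $\mathcal A$ be the event that no $|v_i|$ equals $L$, so that $\Prob(\mathcal A)\to e^{-2}$. Choose $x$ with
\[
\theta_x=\frac{Kb^2+\sqrt K}{2K(1+b^2)}\to\frac14 .
\]
Then $\theta_x\Y'\Y-Q$ equals $\sqrt K$ on $\mathcal A$. Off $\mathcal A$, it is at most $\sqrt K-L^2/5$ for large $K$. Given $\mathcal A$, the variable $W/b^2$ is a sum of $K$ independent signs. By the Berry--Esseen theorem,
\[
\Prob(F\le x)-G_n(x)\ge\Prob(\mathcal A)\big\{\Phi(b^{-2})-\Phi(1)-CK^{-1/2}\big\}-\Phi\big(1-K^{2/p-1/2}/5\big)\ge cK^{2/p-1}
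\]
for large $K$, because $2/p>1/2$. This proves (iii).

For Remark~\ref{rem:poisson}, take the last construction with $p=4$. Then $K^{-1/2}\sum_{i\le2K}(v_i^2-1)$ converges in distribution to $\mathcal N-2$, where $\mathcal N$ is Poisson with mean 2. By Lemma~\ref{lem:main},
\[
K^{-1/2}k_n\hat\sigma^2(F-1)=K^{-1/2}\Big\{\frac14\sum_{i\le2K}(v_i^2-1)+W\Big\}\stackrel d\to\frac{\mathcal N-2}{4}+N,
\]
with $N$ independent of $\mathcal N$. Also $\hat\sigma^2\to1$ in probability by Chebyshev's inequality. \qed

\subsection{Proof of Corollary \ref{cor:normal}}

The sufficiency part of the next lemma is a version of the standard central limit theorem for linear-quadratic forms (compare Kelejian and Prucha, 2001).

\begin{lemma}\label{lem:clt}
Let the $e_j$ be i.i.d.\ from a fixed standardized law with $\E e_1^4<\infty$. Let $V=\ee'\EE\ee+2\mathbf b'\ee$ with $\EE$ symmetric, and let $s^2=\Var(V)$. Suppose that $\|\EE\|=o(s)$. If $\max_j|b_j|=o(s)$, then $(V-\E V)/s\stackrel d\to N(0,1)$. The converse holds if $e_1$ is not normal.
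\end{lemma}

\begin{proof}
Put $\hat e_j=e_j^2-1-(\E e_1^3)e_j$, which is orthogonal to $e_j$, and $\hat b_j=2b_j+E_{jj}\E e_1^3$. Then $V-\E V=\sum_j(\hat b_je_j+E_{jj}\hat e_j)+\ee'\EE^\circ\ee$, and
\begin{equation}\label{var}
s^2=\sum_j\hat b_j^2+\E\hat e_1^2\sum_jE_{jj}^2+2\|\EE^\circ\|_F^2 .
\end{equation}
Suppose that $\max_j|b_j|=o(s)$. By \eqref{var}, the independent sum divided by $s$ satisfies Lindeberg's condition. Pass to a subsequence along which $\|\EE^\circ\|_F/s$ converges. If the limit is zero, $\ee'\EE^\circ\ee/s$ is negligible. Otherwise $\|\EE^\circ\|/\|\EE^\circ\|_F\to0$, and Lemma~\ref{lem:main} replaces $\ee'\EE^\circ\ee$ by an independent normal variable with the same variance. In both cases the limit is $N(0,1)$.

If the condition fails, \eqref{var} gives a subsequence and indices $j=j_n$ with $2b_j/s\to u$, where $u$ is finite and nonzero. The terms of $\ee'\EE\ee$ that contain $e_j$ have variance $O(\|\EE\|^2)=o(s^2)$. Hence $(V-\E V)/s$ equals $ue_j+o_p(1)$ plus a tight variable independent of $e_j$. By Cram\'er's theorem, a sum of two independent variables is normal only if both are. A normal limit therefore forces $e_1$ to be normal.
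\end{proof}

If $e_1$ takes more than two values, then $\E\hat e_1^2>0$, and \eqref{var} gives
\begin{equation}\label{lower}
s^2\ge c\|\EE\|_F^2 .
\end{equation}
We also note that Assumption~\ref{as2} alone implies
\begin{equation}\label{sigma}
\hat\sigma^2=\sum_i\frac{1-P_{ii}}{n-K}\,e_i^2-\frac W{n-K}\stackrel p\to1 .
\end{equation}
Indeed, the weights are nonnegative, sum to one and are at most $1/(n-K)$, so the weak law of large numbers applies. Moreover, $\Var(W)\le2(n-K)$.

Now take $\EE=\PP-c_n\M$ and $\mathbf b=\Ups$ in Lemma~\ref{lem:clt}. When $\hat\sigma^2>0$,
\[
V-\E V=\Y'\EE\Y=K\hat\sigma^2(F-1-\mu_n^2/K).
\]
We have $E_{ii}=w_i$, $\|\EE\|\le1+c_n$ and $\|\EE\|_F^2=K+(n-K)c_n^2$, so \eqref{var} equals $s_n^2$. If $e_1$ takes more than two values, \eqref{lower} gives $s_n^2\ge c\min(K,n-K)(1+c_n^2)$, and hence $1+c_n=o(s_n)$. The corollary follows from Lemma~\ref{lem:clt} and \eqref{sigma}. \qed

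\subsection{Proof of Corollary \ref{cor:size}}

Let $z=\Phi^{-1}(1-\tau)$ and $b_n=k_n^{-p/4}\sum_i|a_i|^{p/2}$. We may assume that $k_n$ is large and $b_n\le1/2$. Then $1-\nu_n/k_n=\sum_ia_i^2/k_n\le b_n^{4/p}\le b_n$.

The event $F_c\le z$ is $F\le x$ with $x=1+(z+C_0)\sqrt{2/k_n}$. For $\theta=\theta_x$,
\[
1-\theta=(1-\alpha_n)\{1+O(k_n^{-1/2})\},\qquad \theta-\alpha_n=\frac{k_n(x-1)}{n+K(x-1)}=O(\sqrt{k_n}/n).
\]
We have $G_n(x)=\E\Phi(y-R_1-R_2)$, where
\[
y=\frac{(1-\theta)(Kx-K-\mu_0^2)}{\sqrt{2\nu_n}}=z+O(k_n^{-1/2}+b_n),
\]
\[
R_1=\frac{\sum_i(P_{ii}-\theta)(e_i^2-1)}{\sqrt{2\nu_n}},\qquad R_2=\frac{2(1-\theta)\Ups'\ee}{\sqrt{2\nu_n}} .
\]
For independent centred $\zeta_i$ and $1\le q\le2$, von Bahr and Esseen (1965) show that $\E|\sum_i\zeta_i|^q\le2\sum_i\E|\zeta_i|^q$. Hence $\E|R_1|^{p/2}\le C(b_n+n^{1-p/2})$. Since $(1-\alpha_n)\mu_0^2=C_0\sqrt{2k_n}$, we also have $\E R_2^2\le Ck_n^{-1/2}$.

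Both $R_1$ and $R_2$ are centred, and $|\Phi(y-u)-\Phi(y)+u\Phi'(y)|\le C\min(|u|,u^2)$. Therefore
\[
|G_n(x)-\Phi(y)|\le C\big(\E|R_1|^{p/2}+\E R_2^2\big).
\]
Both $n^{1-p/2}$ and $k_n^{-1/2}$ are at most $k_n^{-(1-2/p)}$. Theorem~\ref{thm:main}(i) and $\nu_n\ge k_n/2$ complete the proof. \qed

\subsection{Proof of Corollary \ref{cor:fail}}

For independent variables $\zeta_i$ with symmetrizations $\tilde\zeta_i$, and any $\ell>0$, the concentration inequality of Esseen (1968) states that
\[
\sup_y\Prob\Big(\Big|\sum_i\zeta_i-y\Big|\le\ell\Big)\le C\Big\{\sum_i\E\min(1,\tilde\zeta_i^2/\ell^2)\Big\}^{-1/2}.
\]
For weights $|d_i|\le2$ and $\eta>0$, it gives
\begin{equation}\label{conc}
\sup_y\Prob\Big(\Big|\sum_id_ie_i^2-y\Big|\le\eta\sqrt{k_n}\Big)\le C\eta\Big\{\frac{m_n(\eta)}{k_n}\sum_id_i^2\Big\}^{-1/2},
\end{equation}
where $m_n(\eta)=\E[(e_1^2-e_2^2)^21\{|e_1^2-e_2^2|\le\eta\sqrt{k_n}/2\}]$ tends to $2\Var(e_1^2)\in[0,\infty]$.

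Since $\A\Ups=(1-\alpha_n)\Ups$,
\begin{equation}\label{YAY}
\Y'\A\Y=(1-\alpha_n)(\mu_n^2+2\Ups'\ee)+\ee'\A\ee,\qquad \ee'\A\ee=\sum_ia_ie_i^2+W .
\end{equation}
Under $H_0$, this shows that $\Y'\A\Y=\sum_ia_ie_i^2+O_p(\sqrt{k_n})$. With $d_i=a_i$, the right side of \eqref{conc} tends to zero for every fixed $\eta$. By \eqref{sigma} and $\Y'\A\Y=k_n\hat\sigma^2(F-1)$, we conclude that $\sqrt{k_n}\,|F-1|\to\infty$ in probability.

Both tests compare $F$ with a number of the form $1+O(k_n^{-1/2})$. For the classical test, this follows from Chebyshev's inequality for $\chi^2_K(\mu_0^2)$. The last assertion follows. \qed

\subsection{Proof of Theorem \ref{thm:perm}}

We need a second-moment bound, obtained by the counting argument of Mantel (1967).

\begin{lemma}\label{lem:perm}
Let $n\ge4$, let $\PPi$ be a uniform permutation matrix, and let $\EE$ be symmetric. Then
\[
\E\{\tr(\A\PPi\EE\PPi')\}^2\le\frac Cn\sum_ia_i^2\sum_iE_{ii}^2+\frac C{n^2}\Big\{(k_n+1)\|\EE^\circ\|_F^2+\|\EE^\circ\one\|^2+(\one'\EE^\circ\one)^2\Big\}.
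\]
\end{lemma}

\begin{proof}
Since $\sum_ia_i=0$, the diagonal part of the trace has mean zero and variance at most $\sum_ia_i^2\sum_iE_{ii}^2/(n-1)$. For the off-diagonal part, let $t_2(\EE)$, $t_3(\EE)$ and $t_4(\EE)$ be the sums of $E_{ij}^2$, $E_{ij}E_{il}$ and $E_{ij}E_{lm}$ over distinct indices. Thus
\[
t_2=\|\EE^\circ\|_F^2,\qquad t_3=\|\EE^\circ\one\|^2-t_2,\qquad t_4=(\one'\EE^\circ\one)^2-4t_3-2t_2 .
\]
Grouping terms by their pattern of indices shows that the second moment of this part is
\[
\frac{2t_2(\A)t_2(\EE)}{(n)_2}+\frac{4t_3(\A)t_3(\EE)}{(n)_3}+\frac{t_4(\A)t_4(\EE)}{(n)_4},
\]
where $(n)_r$ is the falling factorial. Finally, $t_2(\A)\le k_n$, and $\|\A^\circ\|\le1$ gives $|t_3(\A)|\le n$ and $|t_4(\A)|\le Cn^2$.
\end{proof}

Put $T_0^*=\ee'\A\ee$ and $T_b^*=\ee'\PPi_b'\A\PPi_b\ee$. These $R+1$ variables are exchangeable. We show that the $T_b$ are close to them, and that they are well separated from each other.

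\emph{Approximation.} Let $\dd=\Ups-\bar\Upsilon\one$, so that $\one'\dd=0$, $\|\dd\|^2\le\mu_n^2$ and $\sum_i\delta_i^4\le16\sum_i\Upsilon_i^4$. In both parts of the theorem, $\mu_n^2=O(n)$. For $b\ge1$ and $\PPi=\PPi_b$,
\[
T_b-T_b^*=\dd'\PPi'\A\PPi\dd+2\ee'\PPi'\A\PPi\dd-2\bar e\,\one'\A\PPi(\ee+\dd)+\bar e^2\,\one'\A\one .
\]
We have $\E[\PPi\dd\dd'\PPi']\preceq\mu_n^2\I/(n-1)$, $\|\A\|\le1$ and $\|\A\|_F^2=k_n$. So the second term has second moment at most $4k_n\mu_n^2/(n-1)$, and the last two terms are $O_p(1)$.

For the first term, use Lemma~\ref{lem:perm} with $\EE=\dd\dd'$. Here $(\EE^\circ\one)_i=-\delta_i^2$, so the expression in braces is at most $(k_n+3)\mu_n^4$. Altogether,
\begin{equation}\label{close}
\frac{(T_b-T_b^*)^2}{k_n}=O_p\Big(\frac{\sum_ia_i^2\sum_i\Upsilon_i^4}{nk_n}+\frac{\mu_n^2}n+\frac1{k_n}\Big).
\end{equation}
In part (i) this is $o_p(1)$, by \eqref{deloc} and $\mu_0^2=o(n)$. In that part, \eqref{sigma} and \eqref{YAY} also give
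\[
\bar T_0:=T_0+(1-\alpha_n)(\mu_0^2-\mu_n^2)=T_0^*+o_p(\sqrt{k_n}).
\]

\emph{Separation.} We have $T_0^*-T_1^*=\ee'\EE\ee$ with $\EE=\A-\PPi_1'\A\PPi_1$, and $\|\EE\|\le2$. By Lemma~\ref{lem:perm}, $\tr(\A\PPi_1'\A\PPi_1)$ has second moment $O(k_n^2/n+1)$. Hence $\|\EE\|_F^2=2k_n+o_p(k_n)$.

Consider any nonrandom sequence of symmetric matrices with $\|\EE\|\le2$ and $\|\EE\|_F^2\ge k_n$. We claim that
\begin{equation}\label{sep}
\limsup_n\Prob\big(|\ee'\EE\ee|\le\eta\sqrt{k_n}\big)\le C\eta\qquad\text{for every }\eta>0,
\end{equation}
where $C$ depends only on the error law. It suffices to treat two kinds of subsequence. If $\|\EE^\circ\|_F$ is bounded, then $\ee'\EE^\circ\ee=O_p(1)$ and eventually $\sum_iE_{ii}^2\ge k_n/2$. Then \eqref{conc} applies, because $\Var(e_1^2)>0$.

If $\|\EE^\circ\|_F\to\infty$, Lemma~\ref{lem:main}(ii) replaces $\ee'\EE^\circ\ee$ by an independent $N(0,2\|\EE^\circ\|_F^2)$ variable. Either its variance is at least $k_n$, or $\sum_iE_{ii}^2\ge k_n/2$ and \eqref{conc} applies again. An independent sum is no more concentrated than either summand, so \eqref{sep} follows.

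As the sequence was arbitrary, \eqref{sep} is uniform over such matrices. Conditioning on $\PPi_1$ and using exchangeability, we obtain
\[
\limsup_n\Prob\Big(\min_{b\ne b'}|T_b^*-T_{b'}^*|\le\eta\sqrt{k_n}\Big)\le C(R+1)^2\eta .
\]

\emph{Size and power.} In part (i), it follows that $(\bar T_0,T_1,\dots,T_R)$ and $(T_0^*,\dots,T_R^*)$ have the same strict ordering with probability tending to one. By exchangeability, the rank of $\bar T_0$ is asymptotically uniform on $\{1,\dots,R+1\}$. The test based on $\bar T_0$ thus rejects with probability $\tau+o(1)$. Part (i) follows because $T_0\le\bar T_0$, with equality when $\mu_n^2=\mu_0^2$.

In part (ii), each $T_b^*$ is centred with variance $O(k_n)$. So \eqref{close} gives $T_b=O_p(\sqrt{k_n})$ for $b\ge1$. By \eqref{YAY}, $T_0=(1-\alpha_n)\mu_n^2\{1+o_p(1)\}$, and $(1-\alpha_n)\mu_n^2/\sqrt{k_n}\to\infty$. Hence $T_0$ exceeds every $T_b$ with probability tending to one. \qed

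\subsection{Proof of Proposition \ref{prop:eff}}

By the Schur product theorem, $\PP\circ\mathcal K$ and $\M\circ\mathcal K=\I-\PP\circ\mathcal K$ are positive semidefinite. Also $\tr(\PP\circ\mathcal K)=K$. Thus $\B$ is positive semidefinite with $\|\B\|=O(1)$, and both $\tr(\B)$ and $\|\B\|_F^2$ are $O(K)$. Since $\B\Ups=\mathbf 0$, \eqref{var} gives
\[
\Y'\B\Y=\tr(\B\OO)+O_p(\sqrt K).
\]

In part (i), $\tr(\B\OO)$ is of exact order $K$, so $x_n=O(1)$. Take $\EE=\LL'(\PP-x_n\B)\LL$ and $\mathbf b=\LL'\Ups$ in Lemma~\ref{lem:clt}. Then
\[
V-\E V=\Y'(\PP-x_n\B)\Y=(\Y'\B\Y)(F_{\rm eff}-x_n).
\]
Because $\PP\B=\mathbf 0$, we have $\|\PP-x_n\B\|_F^2=K+x_n^2\|\B\|_F^2$. By \eqref{var} and \eqref{lower}, $\tilde s_n^2$ is therefore of exact order $K$. As $\|\EE\|=O(1)$, Lemma~\ref{lem:clt} and Slutsky's theorem prove (i).

In part (ii), $\tr(\B)=d_n\sum_iP_{ii}(1-P_{ii})$. With $d=\lim d_n$, Chebyshev's inequality gives
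\[
F_{\rm eff}\stackrel p\to\frac{(1+x_0)\,\alpha}{d\,(\alpha-\omega)} .
\]
This limit exceeds $1+x_0$ when $d=1$, because $\omega\ge\alpha^2>0$. It also does so when $d=1/(1-\alpha)$ and $\omega>\alpha^2$.

It remains to find the limit of the critical value. Let $\hat\vv=\M\Y$, and let the columns of $\mathbf O$ be the orthonormalized instruments. Then $\hat{\mathbf V}$ is proportional to $\mathbf O'\mathrm{diag}(\hat v_i^2)\mathbf O$. Since $\tr(\hat{\mathbf V}^2)\le\|\hat{\mathbf V}\|\,\tr\,\hat{\mathbf V}$,
\[
K_e\ge\frac{\tr\,\hat{\mathbf V}}{\|\hat{\mathbf V}\|}\ge\frac{\sum_iP_{ii}\hat v_i^2}{\max_i\hat v_i^2}.
\]
The last numerator is $n(\alpha-\omega)+o_p(n)$. The denominator is $O_p(\sqrt n)$, because $\max_i\E\hat v_i^4=O(1)$. Thus $K_e\to\infty$ in probability, and the critical value converges in probability to $1+x_0$. This proves (ii). \qed

\end{document}
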